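# The Match of Blahut's and Marton's Error Exponents in Lossy Source Coding: Critical Slopes and Matroids

Claude

*Autonomous unpublished manuscript*

**Abstract.** Marton's exponent is the optimal error exponent for lossy coding of a discrete memoryless source. Blahut's exponent, the target of Arimoto's algorithm, is its lower convex envelope. The two have been stated to coincide for Hamming and other difference distortion measures. We ask for which distortion measures they do. Alphabets are finite, and the distortion level lies strictly between zero and the zero-rate level of the source. The *critical slope* of a distortion measure is the largest slope below which the exponents match for all sources and all such levels. We prove that it can be positive only if the maximal zero-distortion sets are the hyperplanes of a matroid. For two-valued measures this condition is also sufficient, and the critical slope is governed by the size $\ell$ of the longest line minor. It is infinite if $\ell=2$, equals $1/(\ell-2)$ for Hamming distortion between $\ell\ge3$ classes of letters, and lies in $[\frac1{2\ell-3},\frac1{2\ell-4})$ for every other matroid. For a real-valued difference measure on a finite abelian group, the exponents always match exactly when the measure is a multiple of the indicator of a coset. The only other such measures with a positive critical slope come from finite projective geometries, with Hamming distortion as the one-dimensional case.

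## I. Introduction

Two error exponents for lossy source coding appeared in 1974. Blahut's exponent $E_{\rm B}$ [1] is written with a slope parameter $\rho$, and Arimoto [3] gave an iterative algorithm for its inner optimization. Marton's exponent $E_{\rm M}$ [2] is written with the relative entropy and the rate distortion function, and it is the optimal one.

Ahlswede [4] constructed a special distortion measure for which $E_{\rm M}$ jumps. Arıkan and Merhav [5] showed that the lower convex envelope of $E_{\rm M}$ is the Legendre–Fenchel transform of their guessing exponent, and Jitsumatsu and Oohama [6] identified this envelope with $E_{\rm B}$. A similar relation for a fixed codebook distribution is due to Tridenski and Zamir [9]. Jitsumatsu [7] and Ye et al. [8] gave methods for computing $E_{\rm M}$ without convexity and applied them to Ahlswede's example.

It is stated in [6, Section II-B], with a reference to [5], that the two exponents match whenever the distortion depends only on the difference of its arguments, Hamming distortion included. This statement turns out to be false. Even for ternary Hamming distortion, no constant multiple of $E_{\rm B}$ bounds $E_{\rm M}$ (Proposition 1). The purpose of this paper is to answer the question that remains: *which distortion measures guarantee the match, and up to which slope?*

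For each fixed source and distortion level with positive rate, the exponents match at all sufficiently small slopes (Property 1). The critical slope $\rho^*(d)$ is the largest threshold that works for all of them at once. We find that it is controlled by the combinatorics of the sets of source letters that a single reproduction letter represents without distortion. Table I lists the results. To our knowledge, no connection between these exponents and matroids has been observed before.

**Table I.** Critical slopes. The matroid and its parameter $\ell$ are defined in Section III-A.

| Distortion measure | $\rho^*(d)$ | Result |
|---|---|---|
| Maximal zero sets are not the hyperplanes of a matroid | $0$ | Corollary 1 |
| Symmetric, zero exactly on the diagonal, not a multiple of Hamming | $0$ | Corollary 2 |
| Two-valued, matroid with $\ell=2$ | $\infty$ | Theorem 2 |
| Hamming between $\ell\ge3$ classes of letters | $1/(\ell-2)$ | Theorem 2 |
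| Two-valued, any other matroid | in $[\frac1{2\ell-3},\frac1{2\ell-4})$ | Theorem 2 |
| Difference measure on a finite abelian group | positive only for cosets and projective geometries | Theorem 3 |

Two points are left open. In the fifth row, $1/\rho^*(d)$ is located in an interval of length one but is not determined exactly. For real-valued measures outside the classes in the table, we prove only a necessary condition for $\rho^*(d)>0$.

The remaining sections are arranged as follows. Section II defines the exponents and the critical slope. Section III derives the necessary condition, Section IV treats two-valued measures, and Section V classifies difference measures. The longer computations are in the appendices.

## II. Definitions of exponent functions and the critical slope

### A. Exponent functions

Let $\mathcal X$ and $\mathcal Y$ be finite source and reproduction alphabets, let $n=|\mathcal X|$, and let $d(x,y)\ge0$. We call $d(\cdot,y)$ a *column*. Throughout, every $x$ has some $y$ with $d(x,y)=0$, and no column is identically zero. Logarithms are natural. The indicator of a set $B$ is $1_B$, and $a(B)=\sum_{x\in B}a(x)$.

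**Definition 1.** Put $\Delta_{\max}(P)=\min_y\sum_xP(x)d(x,y)$. A source distribution $P$ and a level $\Delta$ form an *admissible pair* if $0<\Delta<\Delta_{\max}(P)$.

This restriction removes a trivial failure of convexity. If $\Delta>\Delta_{\max}(P)$, the rate distortion function vanishes near $P$, and Marton's exponent jumps at rate zero whatever $d$ is.

For $\nu\ge0$ and a distribution $p$ on $\mathcal Y$, put
$$f_{\nu,p}(x)=\sum_yp(y)e^{-\nu d(x,y)}.$$
For $\Delta>0$, the rate distortion function has the parametric form [10]
$$R(\Delta|q)=\max_{\nu\ge0}\{\Psi(q,\nu)-\nu\Delta\},\qquad 
\Psi(q,\nu)=\min_p\Big\{-\sum_xq(x)\log f_{\nu,p}(x)\Big\}.\tag{1}$$
Assigning mass $1/n$ to a column vanishing at $x$, for each $x$, gives $f_{\nu,p}\ge1/n$. Hence $0\le\Psi\le\log n$, the maximum in (1) can be restricted to $\nu\le(\log n)/\Delta$, and $R(\Delta|q)$ is continuous in $q$.

**Definition 2.** Marton's exponent, Blahut's exponent, and the guessing exponent are
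$$E_{\rm M}(R)=\min\{D(q\|P):R(\Delta|q)\ge R\},$$
$$E_{\rm B}(R)=\sup_{\rho\ge0}\,\inf_{\nu\ge0}\,\max_p\Big\{\rho R+\rho\nu\Delta-\log\sum_xP(x)f_{\nu,p}(x)^{-\rho}\Big\},$$
$$E_{\rm AM}(\rho)=\max_q\{\rho R(\Delta|q)-D(q\|P)\}.\tag{2}$$

The dependence on $(P,\Delta)$ is suppressed, and $\min\emptyset=\infty$. Only distributions $q$ that vanish wherever $P$ does need to be considered. For $\rho>0$, define
$$\Phi(\nu,p)=\frac1\rho\log\sum_xP(x)f_{\nu,p}(x)^{-\rho},\qquad \Phi(\nu)=\min_p\Phi(\nu,p).$$
As above, $0\le\Phi(\nu)\le\log n$. Let $q_{\nu,p}$ be the distribution proportional to $Pf_{\nu,p}^{-\rho}$. Let $\mathcal Q_\rho$ be the set of maximizers in (2), and let $\mathcal N_\rho$ be the set of maximizers of $\Phi(\nu)-\nu\Delta$ over $\nu\ge0$.

The formula for $E_{\rm AM}$ in the next lemma is from [6, Section VI-B]. We also need the optimizers.

**Lemma 1.** Let $\rho,\Delta>0$.

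(a) A distribution $p$ minimizes $\Phi(\nu,\cdot)$ if and only if every $y$ in its support maximizes $\sum_xP(x)f_{\nu,p}(x)^{-1-\rho}e^{-\nu d(x,y)}$.

(b) The distribution $q_\nu=q_{\nu,p}$ is the same for all minimizers $p$. Moreover,
$$E_{\rm AM}(\rho)=\rho\max_{\nu\ge0}\{\Phi(\nu)-\nu\Delta\},\qquad \mathcal Q_\rho=\{q_\nu:\nu\in\mathcal N_\rho\}.$$

*Proof:* Part (a) is the optimality condition for the convex function $p\mapsto\sum Pf_{\nu,p}^{-\rho}$. For (b), note that
$$-\sum_xq(x)\log f_{\nu,p}(x)-\frac1\rho D(q\|P)=\Phi(\nu,p)-\frac1\rho D(q\|q_{\nu,p}).$$
The left side is concave in $q$ and convex in $p$. The minimax theorem gives $\Phi(\nu)=\max_q\{\Psi(q,\nu)-D(q\|P)/\rho\}$. Any maximizer $q$ forms a saddle point with any minimizer $p$, so $q=q_{\nu,p}$. Now substitute (1) into (2) and exchange the two maxima. ∎

It follows that
$$E_{\rm B}(R)=\sup_{\rho\ge0}\{\rho R-E_{\rm AM}(\rho)\}\le E_{\rm M}(R).\tag{3}$$
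In particular, $E_{\rm B}$ is convex and non-negative, and $E_{\rm B}(0)=0$.

### B. Ternary Hamming distortion

**Proposition 1.** Let $d$ be Hamming distortion on $\{1,2,3\}$. Take the admissible pair $P=(\frac{1-\epsilon}2,\frac{1-\epsilon}2,\epsilon)$ and $\Delta=\frac12$, where $0<\epsilon\le\frac13$. Put $R_{\rm u}=\log3-\frac32\log2>0$. For $0<R\le R_{\rm u}$,
$$E_{\rm M}(R)\ge\sqrt{R/2}\,\log\frac1\epsilon-\log2,\qquad E_{\rm B}(R)\le\frac{R}{3R_{\rm u}}\log\frac1\epsilon .$$
Hence no bound $E_{\rm M}\le CE_{\rm B}$ holds with $C$ independent of the source and the rate.

*Proof:* Suppose $m=q(3)\le\frac12$ and put $z=m/(1-m)$. Consider the test channel that maps letter 3 uniformly to $\{1,2\}$ and exchanges letters 1 and 2 with probability $(1-z)/2$. Its distortion is $\frac12$. Its mutual information is at most the average divergence of its rows from the uniform distribution on $\{1,2\}$, which is at most $(1-m)z^2\le2m^2$.

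Thus $R(\frac12|q)\ge R$ forces $q(3)\ge\sqrt{R/2}$. The first bound follows from $D(q\|P)\ge q(3)\log(1/\epsilon)-\log2$.

The uniform distribution has rate $R_{\rm u}$ and divergence at most $\frac13\log(1/\epsilon)$ from $P$. The second bound follows from (3) and convexity. For the last claim, take $R$ small and then $\epsilon$ small. ∎

### C. The critical slope

**Definition 3.** A number $\rho>0$ is a *gap slope* of an admissible pair if, for some $R$,
$$E_{\rm B}(R)=\rho R-E_{\rm AM}(\rho)<E_{\rm M}(R).$$
The *critical slope* $\rho^*(d)\in[0,\infty]$ is the infimum of the gap slopes of all admissible pairs.

**Lemma 2.** Fix an admissible pair.

(a) A number $\rho>0$ is a gap slope if and only if $\mathcal R_\rho=\{R(\Delta|q):q\in\mathcal Q_\rho\}$ is disconnected. Equivalently, $\{D(q\|P):q\in\mathcal Q_\rho\}$ is disconnected.

(b) If $E_{\rm B}(R)<E_{\rm M}(R)$, the supremum in (3) is attained at a gap slope.

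*Proof:* (a) By Danskin's formula [11], the subdifferential of the maximum (2) at $\rho$ is the convex hull of $\mathcal R_\rho$. So $\rho$ attains (3) exactly when $R$ lies in this hull. For such $R$, every $q$ with $R(\Delta|q)\ge R$ satisfies
$$D(q\|P)\ge\rho R(\Delta|q)-E_{\rm AM}(\rho)\ge E_{\rm B}(R).$$
Both inequalities are tight exactly when $q\in\mathcal Q_\rho$ and $R(\Delta|q)=R$. The exponents therefore match at $R$ exactly when $R\in\mathcal R_\rho$. On $\mathcal Q_\rho$, the divergence is an increasing affine function of the rate, which gives the second form.

(b) Suppose first that $R\ge R(\Delta|q)$ for all $q$ of finite divergence. For $q^{(\rho)}\in\mathcal Q_\rho$,
$$E_{\rm B}(R)\ge D(q^{(\rho)}\|P)+\rho\{R-R(\Delta|q^{(\rho)})\},$$
and both terms are non-negative. Since $E_{\rm B}(R)<\infty$, a limit point of $q^{(\rho)}$ as $\rho\to\infty$ shows that $E_{\rm M}(R)\le E_{\rm B}(R)$, a contradiction.

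Hence $\rho R-E_{\rm AM}(\rho)\to-\infty$, and the supremum is attained. If it were attained at $\rho=0$, Danskin's formula would give $R\le R(\Delta|P)$ and $E_{\rm M}(R)=0$. ∎

Thus $\rho^*(d)=\infty$ means that $E_{\rm B}=E_{\rm M}$ at all rates for all admissible pairs.

It was observed in [7] that $\Phi(\nu)$ need not be concave. The next lemma ties a gap to such a failure.

**Lemma 3.** If $\rho$ is a gap slope, the function
$$\Lambda(\nu,p)=\Phi(\nu,p)-\nu\Delta$$
has a local minimizer $(\nu,p)$ with $0<\nu\le(\log n)/\Delta$.

*Proof:* By Lemmas 1 and 2, $\mathcal N_\rho$ contains two points $\nu_1<\nu_2\le(\log n)/\Delta$. Since both are maximizers, the minimum of $\Phi(\nu)-\nu\Delta$ on $[\nu_1,\nu_2]$ is attained at an interior point. Take this point and a corresponding minimizer $p$. ∎

**Property 1.**

(a) The gap slopes of any one admissible pair are bounded away from zero.

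(b) The value of $\rho^*(d)$ is unchanged if only sources with full support are allowed.

(c) It is also unchanged if $d$ is multiplied by a positive constant, or if a column that is pointwise at least another column is deleted.

The proof is in Appendix A.

## III. A necessary condition for a positive critical slope

### A. Zero sets and matroids

The *zero set* of $y$ is $\{x:d(x,y)=0\}$. Let $\mathcal H$ be the family of zero sets that are maximal under inclusion. Its members are proper subsets that cover $\mathcal X$, so there are at least two of them.

We recall some standard facts [12]. The family $\mathcal H$ is the set of hyperplanes of a matroid on $\mathcal X$ if and only if the following holds.

> **(H)** For distinct $H_1,H_2\in\mathcal H$ and any $z\in\mathcal X$, some member of $\mathcal H$ contains $(H_1\cap H_2)\cup\{z\}$.

A *coline* is a flat whose rank is two less than that of the matroid. The intersection of two distinct hyperplanes is contained in a coline. If $F$ is a coline, the sets $H\setminus F$, for hyperplanes $H\supset F$, partition $\mathcal X\setminus F$.

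**Definition 4.** When (H) holds, $\ell\ge2$ denotes the largest number of hyperplanes containing a coline. Equivalently, it is the number of points of the longest line that occurs as a minor.

For Hamming distortion the hyperplanes are the singletons, and $\ell=n$.

### B. Sources with rare letters

Let $F\ne\emptyset$ be contained in a zero set, and put $U=\mathcal X\setminus F$. Let $\mathcal Y_F$ be the set of reproduction letters whose columns vanish on $F$, and define
$$d_F(x)=\min_{y\in\mathcal Y_F}d(x,y).$$
When the letters of $F$ are frequent and all others are rare, $d_F$ is the distortion that can be had almost without rate. To make this precise, fix $\delta>0$. For $\lambda\ge0$ and $u\in[0,\infty)^U$, put
$$c_\lambda(x)=\min\{1,\lambda d_F(x)\},\qquad r_\lambda(u)=\sum_{x\in U}u(x)c_\lambda(x)-\lambda\delta,\qquad r(u)=\max_{\lambda\ge0}r_\lambda(u).$$

**Lemma 4.** Suppose that, along a sequence $\epsilon\to0$, distributions $q_\epsilon$ satisfy $q_\epsilon(x)\to1/|F|$ on $F$ and $q_\epsilon(x)/\epsilon\to u(x)$ on $U$. Then
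$$\frac{R(\epsilon\delta|q_\epsilon)}{\epsilon\log(1/\epsilon)}\to r(u).$$

The proof is in Appendix B.

**Theorem 1.** Suppose $\rho^*(d)>0$. For every non-empty $F$ contained in a zero set, either $d_F\equiv0$, or $d_F$ is a column of $d$ and takes only one non-zero value.

*Proof:* Suppose $d_F\not\equiv0$. Let $\mu$ be its least positive value, and let $B=\{x:d_F(x)=\mu\}$. Every $y\in\mathcal Y_F$ satisfies $d(\cdot,y)\ge d_F\ge\mu1_B$. If equality holds throughout for some $y$, we are done. Otherwise choose $\delta$ with
$$\mu|B|<\delta<\min_{y\in\mathcal Y_F}\sum_xd(x,y).\tag{4}$$
Let $P_\epsilon$ give mass $\epsilon$ to each letter of $U$ and spread the rest uniformly over $F$. By (4), $(P_\epsilon,\epsilon\delta)$ is admissible for small $\epsilon$. We show that it has a gap slope tending to zero, a contradiction.

*Step 1: the limiting problem.* Put $J(u)=\sum_{x\in U}\{u(x)\log u(x)-u(x)+1\}$. The function $\lambda\mapsto r_\lambda(u)$ is piecewise linear and eventually decreasing. We may therefore restrict $\lambda$ to the finite set
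$$\mathcal L=\{0\}\cup\{1/d_F(x):d_F(x)>0\},$$
whose largest element is $\bar\lambda=1/\mu$. For $\tau\ge0$, the function $\tau r_\lambda-J$ has the unique maximizer $u=e^{\tau c_\lambda}$. Its maximum and the derivative of that maximum are
$$M_\lambda(\tau)=\sum_{x\in U}(e^{\tau c_\lambda(x)}-1)-\tau\lambda\delta,\qquad M_\lambda'(\tau)=r_\lambda(e^{\tau c_\lambda}).$$

For $\lambda<\bar\lambda$ we have $c_\lambda\le c_{\bar\lambda}$, strictly on $B$. Hence $M_{\bar\lambda}-M_\lambda$ is strictly convex, vanishes at $0$, and tends to infinity. If $\lambda$ is the second largest element of $\mathcal L$, its derivative at $0$ is $(\bar\lambda-\lambda)(\mu|B|-\delta)<0$.

There is thus a smallest $\tau>0$ at which $\bar\lambda$ attains $M=\max_{\lambda\in\mathcal L}M_\lambda(\tau)$. Fix this $\tau$. By continuity another $\lambda$ also attains $M$, and strict convexity gives $M'_\lambda(\tau)<M'_{\bar\lambda}(\tau)$.

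The maximizers of $\tau r-J$ are the finitely many vectors $e^{\tau c_\lambda}$ with $M_\lambda(\tau)=M$, and $r=M'_\lambda(\tau)$ at each of them. So two maximizers satisfy $r(u_1)<r(u_2)$. Choose $r_0$ strictly between these values and different from the value of $r$ at every maximizer. Then
$$J(u_i)=\tau r(u_i)-M\quad(i=1,2),\qquad J(u)>\tau r_0-M\ \text{ whenever } r(u)\ge r_0.\tag{5}$$

*Step 2: the exponents of $(P_\epsilon,\epsilon\delta)$.* Put $L=\log(1/\epsilon)$ and $R=\epsilon Lr_0$. Let $q_i$ equal $\epsilon u_i$ on $U$ and be constant on $F$. Then $D(q_i\|P_\epsilon)=\epsilon J(u_i)+O(\epsilon^2)$. By Lemma 4, $R_i=R(\epsilon\delta|q_i)$ equals $\epsilon L\{r(u_i)+o(1)\}$. Since $E_{\rm B}$ is convex and $E_{\rm B}(R_i)\le D(q_i\|P_\epsilon)$, (5) gives
$$\limsup_{\epsilon\to0}E_{\rm B}(R)/\epsilon\le\tau r_0-M.$$

Next take a sequence attaining $\liminf E_{\rm M}(R)/\epsilon$, which is finite because $R<R_2$ for small $\epsilon$. Let $q_\epsilon$ attain $E_{\rm M}(R)$. Writing the divergence as a sum of non-negative terms $q\log(q/P)-q+P$ shows that
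$$D(q_\epsilon\|P_\epsilon)\ge\epsilon J(q_\epsilon|_U/\epsilon).$$
So $q_\epsilon|_U/\epsilon$ is bounded, and along a subsequence it converges to some $u$. Also $q_\epsilon\to1/|F|$ on $F$, because the divergence tends to zero. Lemma 4 gives $r(u)\ge r_0$, and (5) gives
$$\liminf_{\epsilon\to0}E_{\rm M}(R)/\epsilon\ge J(u)>\tau r_0-M.$$

Thus $E_{\rm B}(R)<E_{\rm M}(R)$ for small $\epsilon$. By Lemma 2(b), a gap slope $\rho$ attains (3) at $R$. It satisfies
$$\rho(R_2-R)\le E_{\rm B}(R_2)-E_{\rm B}(R)\le D(q_2\|P_\epsilon)=O(\epsilon),$$
so $\rho=O(1/L)\to0$. ∎

**Corollary 1.** If $\rho^*(d)>0$, then $\mathcal H$ is the set of hyperplanes of a matroid. Moreover, for each $H\in\mathcal H$, some column is a positive multiple of $1_{H^c}$.

*Proof:* Let $F=H_1\cap H_2$ with $H_1\ne H_2$. If $F$ is empty, (H) holds for this pair because the zero sets cover $\mathcal X$. Otherwise $d_F$ vanishes on $H_1\cup H_2$, so by maximality it is not a column. Theorem 1 gives $d_F\equiv0$, which is (H). For the second claim, take $F=H$. ∎

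**Corollary 2.** Let $\mathcal X=\mathcal Y$, and let $d$ be symmetric and zero exactly on the diagonal. If $d$ is not a multiple of Hamming distortion, then $\rho^*(d)=0$. This applies to absolute and squared error on any finite set of at least three real numbers.

*Proof:* If $\rho^*(d)>0$, Corollary 1 gives constants $\mu_y$ with $d(x,y)=\mu_y$ for $x\ne y$. By symmetry they are all equal. ∎

## IV. The critical slope of two-valued distortion measures

This section shows that the matroid condition is sufficient when $d$ takes only two values. By Property 1(c), we may assume $\mathcal Y=\mathcal H$ and $d(\cdot,H)=1_{H^c}$. If $\mathcal H$ is a partition of $\mathcal X$, this is Hamming distortion between its $\ell$ classes.

**Theorem 2.** Let $d$ take values in $\{0,1\}$. Then $\rho^*(d)>0$ if and only if $\mathcal H$ is the set of hyperplanes of a matroid. In that case the following hold.

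(a) If $\ell=2$, then $E_{\rm B}=E_{\rm M}$ at all rates for all admissible pairs.

(b) If $\ell\ge3$ and $\mathcal H$ is a partition, the numbers that occur as gap slopes are exactly those greater than $1/(\ell-2)$. Every gap slope at level $\Delta$ is at least $1/\{(\ell-2)(1-\Delta)\}$.

(c) If $\ell\ge3$ and $\mathcal H$ is not a partition, then
$$\frac1{2\ell-3}\le\rho^*(d)<\frac1{2\ell-4}.$$

Necessity is Corollary 1. We assume (H) in the rest of this section.

### A. Lower bounds on gap slopes

The matroid structure enters through the following inequality.

**Lemma 5.** Let $a\ge0$ be a weight on $\mathcal X$, and let $H_1\ne H_2$ be hyperplanes of maximum weight. Put $s=a(H_1\setminus H_2)=a(H_2\setminus H_1)$ and $m=a(H_1^c\cap H_2^c)$. Then $m\le(\ell-2)s$.

*Proof:* Take a coline containing $H_1\cap H_2$. At most $\ell$ hyperplanes contain it, and they cover $\mathcal X$. By maximality of the weight of $H_1$, each has weight at most $s$ outside $H_1\cap H_2$. Hence $2s+m\le\ell s$. ∎

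**Lemma 6.** Let $(P,\Delta)$ be admissible, and let $(\nu,p)$ be a local minimizer of $\Lambda$ with $\nu>0$. Write
$$\theta=e^{-\nu},\quad f=f_{\nu,p},\quad q=q_{\nu,p},\quad a=q/f,\quad\gamma=\Delta/\theta,$$
and let $\mathcal A\subseteq\mathcal H$ be the support of $p$.

(a) Every hyperplane satisfies $a(H^c)\ge\gamma$ and $a(H)\le1-\Delta$, with equality for $H\in\mathcal A$.

(b) There are $H_1,H_2\in\mathcal A$ with $a(H_1\setminus H_2)>0$.

(c) If $g=\sum_{H\in\mathcal A}v_H1_{H^c}$ with real $v_H$ summing to one, then
$$(1+\rho)\sum_x\frac{a(x)g(x)^2}{f(x)}\ge\frac\gamma\theta+\rho\gamma^2.\tag{6}$$

*Proof:* Use the coordinates $w_H=(1-\theta)p(H)$, which range over $w\ge0$ with $0<\sum w_H<1$. Then
$$f=1-\sum_Hw_H1_{H^c},\qquad\Lambda=\frac1\rho\log\sum_xP(x)f(x)^{-\rho}+\Delta\log\Big(1-\sum_Hw_H\Big).$$

(a) The derivative $\partial\Lambda/\partial w_H=a(H^c)-\gamma$ is non-negative, and it vanishes on $\mathcal A$. Consequently $1=\sum af=a(\mathcal X)-(1-\theta)\gamma$, that is, $a(\mathcal X)=1-\Delta+\gamma$.

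(b) Otherwise all $H\in\mathcal A$ have the same intersection with the support of $P$. On that support, $f=1$ on $H$ and $f=\theta$ off $H$. Since $q\propto Pf^{-\rho}$,
$$\Delta=\theta a(H^c)=q(H^c)\ge P(H^c)\ge\Delta_{\max}(P),$$
contrary to admissibility.

(c) The point $w-\tau v$ is feasible for small $\tau$ of either sign. It replaces $f$ by $f+\tau g$ and $\theta$ by $\theta+\tau$. Since $\sum ag=\gamma$, the second derivative of $\Lambda$ at $\tau=0$ is
$$(1+\rho)\sum ag^2/f-\rho\gamma^2-\Delta/\theta^2.$$
This must be non-negative. ∎

*Proof of Theorem 2(a) and of the lower bounds in (b) and (c):* Let $\rho$ be a gap slope. By Lemma 3, Lemma 6 applies. Put $k=|\mathcal A|\ge2$.

*Part (c).* Take $H_1,H_2$ from Lemma 6(b). They have maximum weight, so Lemma 5 applies with $s>0$ and $\gamma=m+s$. For $g=\frac12(1_{H_1^c}+1_{H_2^c})$ we have $\sum ag^2=m+s/2$. Since $f\ge\theta$, (6) gives $(1+\rho)(m+s/2)>m+s$. Therefore
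$$\rho>\frac{s}{2m+s}\ge\frac1{2\ell-3}.$$

*Part (b).* On the class $H$, the function $f$ has the constant value $f_H=\theta+w_H$. Put
$$\sigma=\sum_{H\in\mathcal A}f_H=1+(k-1)\theta,$$
and let $m'$ be the total weight of the classes outside $\mathcal A$. By Lemma 6(a),
$$\gamma=(k-1)(1-\Delta)+m',\qquad m'\le(\ell-k)(1-\Delta).$$
Choose $v_H=1-(k-1)f_H/\sigma$. Then $g=(k-1)f/\sigma$ on the classes in $\mathcal A$, and $g=1$ elsewhere. Hence
$$\theta\sum\frac{ag^2}f=\frac{(1-\Delta)(k-1)^2\theta}\sigma+m'=\gamma-\frac{(1-\Delta)(k-1)}\sigma.$$
Inequality (6) becomes $\rho\gamma\sigma\ge(1+\rho)(k-1)$. Since $\gamma\sigma=\gamma+(k-1)\Delta=k-1+m'$, this says $\rho m'\ge k-1$. As $k\ge2$, we obtain $\rho(\ell-2)(1-\Delta)\ge1$.

*Part (a).* A circuit with at least three elements has a three-point line as a minor. So when $\ell=2$, the matroid is a direct sum of loops and parallel classes, and the sets $H^c$ are pairwise disjoint.

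For $H\in\mathcal A$, the function $f$ now has the constant value $f_H=1-w_H$ on $H^c$, and $q(H^c)=\gamma f_H$. Put
$$\sigma=\sum_{H\in\mathcal A}f_H=k-1+\theta.$$
The remaining letters have $f=1$ and total $q$-mass $\pi=1-\gamma\sigma$. The choice $v_H=f_H/\sigma$ gives $\sum ag^2/f=\gamma/\sigma$, and (6) becomes
$$\rho\pi\ge(k-1)/\theta.\tag{7}$$

Take $H\in\mathcal A$ with the least value $\phi=f_H$, so that $\phi\le\sigma/k=1-(1-\theta)/k$. Then
$$P(H^c)\overset{\rm(i)}\le\frac{\gamma\phi^{1+\rho}}{\pi+(1-\pi)\phi^\rho}\overset{\rm(ii)}\le\frac{\gamma\phi}{1+\rho\pi(1-\phi)}\overset{\rm(iii)}\le\frac{\gamma\sigma/k}{1+\frac{(k-1)(1-\theta)}{k\theta}}=\gamma\theta=\Delta.$$
Step (i) uses $P\propto qf^\rho$, step (ii) uses $\phi^{-\rho}\ge1+\rho(1-\phi)$, and step (iii) uses (7). This contradicts admissibility. There is thus no gap slope, and Lemma 2(b) gives the claim. ∎

The argument shows more than the match. At slopes below these bounds, $\Phi(\nu)-\nu\Delta$ has no local minimum in $\nu>0$, so it is unimodal. The corresponding points of Marton's exponent can therefore be found by Arimoto's algorithm together with a unimodal line search in $\nu$.

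### B. Upper bounds on the critical slope

Let $\ell\ge3$ and $j=\ell-2$. Choose a coline $F$ contained in $\ell$ hyperplanes $H_1,\dots,H_\ell$, and choose $x_i\in H_i\setminus F$. The coline is empty exactly when $\mathcal H$ is a partition.

Fix $\rho>0$ and $0<t<1$, and put
$$b_1=b_2=\frac{1+t}2,\qquad b_3=\dots=b_\ell=t.$$
Let $T=0$ if $F=\emptyset$, and let $T\ge n\ell^{2+\rho}$ otherwise. Define $P$ by normalizing the weights $b_i^{1+\rho}$ at $x_i$, $T/|F|$ at each letter of $F$, and zero elsewhere.

As in Erokhin's solution for Hamming distortion [13], the rare letters are not reproduced when $\nu$ is small. The weights are chosen so that $H_3,\dots,H_\ell$ come into use at $e^{-\nu}=t$.

**Lemma 7.** Suppose that
$$T\{\rho(j+(1+j)t)-1\}+\rho j-1-(1+j)t>0,\tag{8}$$
$$(1+j)t<\Big(\frac{1+t}2\Big)^{1+\rho}+jt^{1+\rho},\tag{9}$$
$$\rho(1+j)t<1.\tag{10}$$
Then there is a $\Delta$ such that $(P,\Delta)$ is admissible and has $\rho$ as a gap slope.

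The proof is in Appendix C.

*Proof of the remaining claims of Theorem 2:* In (b), $T=0$. For every $\rho>1/j$, conditions (8)–(10) hold when $t$ is small enough.

In (c), $T$ can be arbitrarily large, so (8) can be met whenever $\rho(j+(1+j)t)>1$. Consider $\rho=1/(2j)$ and $t=j/(1+j)$. Here $\rho(j+(1+j)t)=1$, and (10) holds. To check (9), use the Taylor bound
$$(1-v)^{1+\rho}>1-(1+\rho)v+\frac{\rho(1+\rho)}2v^2+\frac{\rho(1-\rho^2)}6v^3,\qquad 0<\rho,v<1.$$
Apply it at $v=\frac1{2(1+j)}$ and at $v=\frac1{1+j}$. The right side of (9) minus the left side then exceeds
$$-\frac1{4j(j+1)}+\frac{(2j+1)(4j+1)}{32j^2(j+1)^2}+\frac{(4j^2-1)(8j+1)}{384j^3(j+1)^3}
=\frac{(2j-1)(4j^2-2j+1)}{384j^3(j+1)^3}>0.$$
Increase $t$ slightly, and then decrease $\rho$ slightly. For large $T$, all three conditions hold with $\rho<1/(2j)=1/(2\ell-4)$. ∎

The critical slope of Hamming distortion tends to zero as the alphabet grows. Other matroids give bounds that do not depend on the alphabet size.

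**Corollary 3.** Let $\mathcal X$ be the coordinates, and $\mathcal Y$ the non-zero codewords, of a linear code of dimension at least two over a field with $Q$ elements. Let $d(x,y)=1$ if $y_x\ne0$, and $d(x,y)=0$ otherwise. Then $\rho^*(d)\ge1/(2Q-1)$.

*Proof:* The maximal zero sets are the hyperplanes of the matroid of a generator matrix. A subspace of codimension two lies in $Q+1$ linear hyperplanes, so $\ell\le Q+1$. ∎

## V. The match of the two exponents for difference distortion measures

Let $\mathcal X=\mathcal Y=G$ be a finite abelian group, and let $d(x,y)=\varphi(x-y)$. The function $\varphi\ge0$ has a zero and is not identically zero, but is otherwise arbitrary. Translating $\varphi$ only permutes the columns.

We use two classical results.

- A simple matroid with equally many points and hyperplanes is modular (Greene [14]).
- Each connected component of a simple modular matroid is a single point, a line with at least three points, or a projective space of dimension at least two (Birkhoff [15]; see also [12, Section 6.9]). Non-Desarguesian planes are allowed.

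**Theorem 3.** We have $\rho^*(d)>0$ if and only if, up to a translation and a positive factor, $\varphi$ is one of the following functions. Here $K\le A\le G$ are subgroups.

(a) $\varphi=1_A$ with $A\ne G$.

(b) $\varphi=1_{A\setminus K}$, where $\ell=|A/K|\ge3$.

(c) $\varphi=1_{A\setminus Z}$, where $Z\subset A$ is a union of cosets of $K$, and the translates of $Z/K$ in $A/K$ are the hyperplanes of a projective space of dimension at least two on the point set $A/K$. Here $\ell$ is the number of points on a line.

In case (a), $\rho^*(d)=\infty$. In case (b) with $A=G$, $\rho^*(d)=1/(\ell-2)$. In the remaining cases, $\frac1{2\ell-3}\le\rho^*(d)<\frac1{2\ell-4}$.

In particular, $E_{\rm B}=E_{\rm M}$ at all rates for all admissible pairs if and only if $\varphi$ is a multiple of the indicator of a coset.

*Proof:* Suppose $\rho^*(d)>0$. By Corollary 1, some column is two-valued, so we may assume $\varphi=1_B$. All zero sets have the same size, and hence all are maximal. By the same corollary, the complements of the translates of $B$ are the hyperplanes of a matroid. It has no loops, because these translates cover $G$.

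Let $K=\{g:B+g=B\}$. There are $|G/K|$ hyperplanes. Two letters lie in exactly the same hyperplanes if and only if their difference is in $K$. So the simplification of the matroid has point set $G/K$, and by Greene's theorem it is modular.

Translations permute its connected components, which are therefore the cosets of a subgroup $A/K$. The complement of a hyperplane lies within one component, so after a translation $B\subseteq A$. Put $Z=A\setminus B$. The hyperplanes of the component $A/K$ are the translates of $Z/K$ in $A/K$. Birkhoff's three possibilities give (a), (b), and (c), after a further translation in case (b).

Conversely, in each listed case the zero sets are the hyperplanes of a direct sum of $|G/A|$ copies of a point, a line, or a projective space, with each point replaced by a parallel class. A coline of a direct sum either has corank one in two components or has corank two in one component. A coline of the first kind lies in exactly two hyperplanes. The parameter of Definition 4 is therefore $2$ in case (a), and it is the stated $\ell$ in cases (b) and (c).

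In the latter two cases, the hyperplanes form a partition exactly when the total rank is two, that is, in case (b) with $A=G$. Theorem 2 now gives the values. ∎

For example, let $G=\mathbb Z_7$, and let $\varphi$ be zero on a set $Z$ and one elsewhere.

- If $Z$ has six elements, the exponents match for all admissible pairs.
- If $Z=\{0\}$, which is Hamming distortion, then $\rho^*(d)=1/5$.
- If $Z=\{1,2,4\}$, the Singer difference set [16] of the Fano plane, then $1/3\le\rho^*(d)<1/2$.
- If $Z=\{-1,0,1\}$, then $\rho^*(d)=0$.

## Appendix A. Proof of Property 1

(a) Let $\rho$ be a gap slope, and take $(\nu,p)$ from Lemma 3. Let $(X,Y)$ have the distribution
$$q_{\nu,p}(x)\,p(y)e^{-\nu d(x,y)}/f_{\nu,p}(x).$$
The conditions $\partial_\nu\Lambda=0$ and $\partial_\nu^2\Lambda\ge0$ read
$${\rm E}[d(X,Y)]=\Delta,\qquad {\rm E}\big[{\rm Var}(d(X,Y)\mid X)\big]\le\rho\,{\rm Var}\big({\rm E}[d(X,Y)\mid X]\big).$$

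Suppose a sequence of gap slopes tends to zero. Since $\nu\le(\log n)/\Delta$, we may assume that $(\nu,p)$ converges. In the limit, $X$ has distribution $P$ and the conditional variance vanishes. All columns in the support of the limiting $p$ then agree on the support of $P$. Hence $\Delta={\rm E}[d(X,Y)]\ge\Delta_{\max}(P)$, a contradiction.

(b) Let $\rho$ be a gap slope of $(P,\Delta)$, with a gap at rate $R$. By the proof of Lemma 2, $R$ is interior to the subdifferential of $E_{\rm AM}$ at $\rho$. So $\rho$ is the unique maximizer in (3).

Let $P_k\to P$ have full support. The pairs $(P_k,\Delta)$ are eventually admissible. By Lemma 1(b), where $\nu$ can be confined to a compact interval, $E_{\rm AM}$ is continuous in the source. The concave functions in (3) therefore converge pointwise. Their maximizers $\rho_k$ tend to $\rho$, and their maxima tend to $E_{\rm B}(R)$.

On the other hand, $E_{\rm M}(R)$ is lower semicontinuous in the source, because the divergence is jointly lower semicontinuous and the feasible set is compact. Thus $\rho_k$ is a gap slope of $(P_k,\Delta)$ for large $k$.

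(c) By (2) and (3), both exponents depend on $d$ only through $R(\Delta|\cdot)$. The stated operations preserve this function and admissibility, up to rescaling $\Delta$. ∎

## Appendix B. Proof of Lemma 4

Put $L=\log(1/\epsilon)$, and write $\nu=\lambda L$ in (1). There is a constant $C$ with $q_\epsilon(U)\le C\epsilon$.

*Upper bound.* Let $p$ mix the uniform distributions on $\mathcal Y_F$ and on $\mathcal Y$, with weights $1-\epsilon$ and $\epsilon$. Then $f_{\nu,p}\ge1-\epsilon$ on $F$. For $x\in U$, consider a column attaining $d_F(x)$ and a column vanishing at $x$. They give
$$f_{\nu,p}(x)\ge\frac{\max\{\epsilon^{\lambda d_F(x)},\epsilon\}}{|\mathcal Y|}=\frac{\epsilon^{c_\lambda(x)}}{|\mathcal Y|}.$$
Hence, uniformly in $\lambda$,
$$\Psi(q_\epsilon,\lambda L)\le L\sum_{x\in U}q_\epsilon(x)c_\lambda(x)+O(\epsilon).$$
Since $0\le c_\lambda\le1$, this gives $R(\epsilon\delta|q_\epsilon)\le\epsilon L\{r(u)+o(1)\}$.

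*Lower bound.* Fix $\lambda>0$. For small $\epsilon$, we have $q_\epsilon\ge1/(2n)$ on $F$, and $e^{-\nu d(x,y)}\le\frac12$ whenever $d(x,y)>0$. Let $p$ be arbitrary, and put $\eta=p(\mathcal Y\setminus\mathcal Y_F)$. Every column outside $\mathcal Y_F$ is positive somewhere on $F$, so
$$-\sum_{x\in F}q_\epsilon(x)\log f_{\nu,p}(x)\ge\sum_{x\in F}q_\epsilon(x)\{1-f_{\nu,p}(x)\}\ge\frac\eta{4n}.$$
For $x\in U$,
$$f_{\nu,p}(x)\le\epsilon^{\lambda d_F(x)}+\eta\le\epsilon^{c_\lambda(x)}(1+\eta/\epsilon).$$
Adding the two contributions, with $z=\eta/\epsilon$, yields
$$\Psi(q_\epsilon,\lambda L)\ge L\sum_{x\in U}q_\epsilon(x)c_\lambda(x)+\epsilon\inf_{z\ge0}\Big\{\frac z{4n}-C\log(1+z)\Big\}.$$
The infimum is finite. Therefore $\liminf R(\epsilon\delta|q_\epsilon)/(\epsilon L)\ge r_\lambda(u)$. The same bound is trivial for $\lambda=0$. Maximizing over $\lambda$ finishes the proof. ∎

## Appendix C. Proof of Lemma 7

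Write $\theta=e^{-\nu}$ and $\nu_0=\log(1/t)$.

*Step 1: the optimal reproduction distribution.* We claim that a minimizer of $\Phi(\nu,\cdot)$ has $f=1$ on $F$ and
$$f(x_1)=f(x_2)=\frac{1+\theta}2,\quad f(x_3)=\dots=f(x_\ell)=\theta\qquad(\theta\ge t),$$
$$f(x_i)=b_i\,\frac{1+(1+j)\theta}{1+(1+j)t}\qquad(\theta\le t).$$
This is trivial at $\theta=1$. For $\theta<1$, both formulas satisfy $f(x_i)\ge\theta$ and $\sum_if(x_i)=1+(\ell-1)\theta$. They are therefore produced by the distribution $p(H_i)=(f(x_i)-\theta)/(1-\theta)$.

By Lemma 1(a), it suffices to show that $p$ is supported on hyperplanes of maximum weight for $Pf^{-1-\rho}$. Before normalization, $x_i$ has weight $(b_i/f(x_i))^{1+\rho}\le\ell^{1+\rho}$. For $\theta\le t$, these weights are all equal. For $\theta\ge t$, those of $x_1$ and $x_2$ are the largest, because $(1+t)/(1+\theta)\ge t/\theta$. A hyperplane not containing $F$ has weight at most $T-T/|F|+\ell^{2+\rho}\le T$. This proves the claim.

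*Step 2: the derivatives of $\Phi$.* Put $S(\nu)=T+\sum_ib_i^{1+\rho}f(x_i)^{-\rho}$. Then $\Phi(\nu)=\frac1\rho\log\{S(\nu)/S(0)\}$ and $\Phi'=N/S$, where
$$N(\nu)=\frac{S'(\nu)}\rho=\begin{cases}\theta\Big(\dfrac{1+t}{1+\theta}\Big)^{1+\rho}+j\theta\Big(\dfrac t\theta\Big)^{1+\rho},&\nu\le\nu_0,\\[3mm](1+j)\theta\Big(\dfrac{1+(1+j)t}{1+(1+j)\theta}\Big)^{1+\rho},&\nu\ge\nu_0.\end{cases}$$
The function $N$ is continuous and positive, so $S$ and $\Phi$ are strictly increasing. The hyperplane $H_1$ has maximum probability, and hence $\Delta_{\max}(P)=N(0)/S(0)$.

At $\nu_0$ we have
$$N(\nu_0)=(1+j)t,\qquad S(\nu_0)=T+1+(1+j)t,\qquad N'(\nu_0-)=\frac t{1+t}\{\rho(j+(1+j)t)-1\}.$$
We also have the identity
$$\{1+(1+j)t\}\{j+(1+j)t\}=j+(1+j)^2t(1+t).$$
Together these show that the left limit of $S^2\Phi''=N'S-\rho N^2$ at $\nu_0$ is $t/(1+t)$ times the left side of (8). So $\Phi''>0$ just below $\nu_0$.

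Condition (9) says that $N(\nu_0)<N(0)$. Condition (10) makes $N$ decreasing on $[\nu_0,\infty)$, because $z/(1+z)^{1+\rho}$ increases for $\rho z<1$. We can thus choose $\nu_*\in(0,\nu_0)$ such that
$$\Phi''(\nu_*)>0,\qquad\Delta_*:=\sup_{\nu\ge\nu_*}\Phi'(\nu)<\Delta_{\max}(P).$$

*Step 3: the distortion level.* The difference
$$\max_{\nu\ge\nu_*}\{\Phi(\nu)-\nu\Delta\}-\max_{0\le\nu\le\nu_*}\{\Phi(\nu)-\nu\Delta\}$$
is continuous in $\Delta>0$. It is positive for small $\Delta$ and non-positive at $\Delta_*$. Choose a zero $\Delta\in(0,\Delta_*]$, so that $(P,\Delta)$ is admissible. Since $\Phi''(\nu_*)>0$, the point $\nu_*$ is not in $\mathcal N_\rho$. Hence $\mathcal N_\rho$ has points on both sides of it.

*Step 4: the gap.* Put $h=-\log f$. Since $q_\nu\propto Pe^{\rho h}$,
$$\frac{\rm d}{{\rm d}\nu}D(q_\nu\|P)=\rho^2\,{\rm Cov}_{q_\nu}(h,\partial_\nu h)\qquad(\nu\ne\nu_0).$$
For $0<\nu<\nu_0$, consider the three sets $F$, $\{x_1,x_2\}$, and $\{x_3,\dots,x_\ell\}$. On them, $h$ takes the values $0<\log\frac2{1+\theta}<\nu$, and $\partial_\nu h$ takes the values $0<\frac\theta{1+\theta}<1$. So the covariance is positive.

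For $\nu>\nu_0$, both functions vanish on $F$. On the letters $x_i$, we have $h\ge0$ and $\partial_\nu h$ equal to a positive constant. So the covariance is non-negative.

It follows that $D(q_\nu\|P)<D(q_{\nu_*}\|P)$ for $\nu<\nu_*$, and that the reverse strict inequality holds for $\nu>\nu_*$. By Lemma 1(b) and Step 3, the set $\{D(q\|P):q\in\mathcal Q_\rho\}$ is disconnected. Lemma 2(a) shows that $\rho$ is a gap slope. ∎
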